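# OPTIMAL RATES AND LIMIT LAWS FOR THE BINARY CHOICE INTERCEPT WITHOUT TRIMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** How fast the intercept of a semiparametric binary choice model can be estimated depends on unknown tails. Dong, Otsu and Taylor (2024) take the rate to be $n^{\beta_1}(\log n)^{\beta_2}$. We ask whether the best rate has this form, and whether it can be reached without tuning. We assume a scalar regressor, smooth positive densities, error tails of von Mises type (such as logistic or normal), and a limit $\kappa$, on each side, for a ratio comparing the regressor and error tails. The intercept estimator based on isotonic maximum likelihood, which uses neither trimming nor a density estimate, then attains the local minimax rate. Each tail contributes a normal limit if $\kappa\le1$, a non-normal functional of a Poisson process if $1<\kappa<\infty$, and a constant if $\kappa=\infty$. When $\kappa\le1$ on both sides, the estimator also attains the minimax constant. The optimal rate need not be a power of $n$ times a power of $\log n$. In the probit model with a standard normal regressor it never is. In the logit model with the same regressor it is $\exp(\sqrt{2\log n})$, slower than every power of $n$.

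## 1. Introduction

A confidence interval rests on a statement about the size of an estimator's error. For irregularly identified parameters, even the order of that error depends on the population. Bertail, Politis and Romano (1999) learn a polynomial rate from subsamples. Dong, Otsu and Taylor (2024), henceforth DOT, extend this to estimators $T_n$ satisfying
$$n^{\beta_1}(\log n)^{\beta_2}(T_n-\theta)\xrightarrow{d}L \tag{1}$$
with unknown $\beta_1,\beta_2$ and a continuous limit law. One of their two main examples is the intercept in
$$Y=\mathbb I\{\alpha+Z-U\ge0\},\qquad E[U]=0,\qquad U\text{ independent of }Z. \tag{2}$$
They use the estimator of Lewbel (1997), which divides by an estimate of the density of $Z$ and trims large values of $|Z|$.

This example raises two questions. A good trimming level depends on the same unknown tails as the rate, so is there one estimator that has the best rate and a limit law whatever these tails are? And is the best rate of the form (1)?

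Under the tail conditions of Section 2, the answer to the first question is yes, although the limit is degenerate when the regressor's tails are far thinner than the error's. The answer to the second is no, already in textbook designs. We describe two of them, and then the earlier work.

**1.1. Probit with a normal regressor.** Let $U$ and $Z$ be standard normal. The estimator studied below is asymptotically normal and locally asymptotically minimax, with variance
$$\frac{\log\log n}{n}\quad\text{if }\alpha=0,\qquad\qquad \frac{\exp(|\alpha|\sqrt{\log n})}{|\alpha|\,n\sqrt{\log n}}\quad\text{if }\alpha\ne0 .$$
Neither expression fits (1). If the variance of $Z$ is below one, the exponent of $n$ changes and the limit is no longer normal.

**1.2. Logit with a normal regressor.** Let $U$ be standard logistic and $Z$ standard normal. For this design DOT report the rate $n^{1/4}(\log n)^{-1/4}$, citing Khan and Tamer (2010). We show that no estimator attains any power of $n$ uniformly over densities of $U-\alpha$ within a factor $1\pm\epsilon$ of the true one. The regressor rarely exceeds $\sqrt{2\log n}$, and the logistic tail beyond that point contributes about $\exp(-\sqrt{2\log n})$ to the mean. This is the exact minimax order.

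**1.3. Earlier work.** The isotonic maximum likelihood estimator goes back to Ayer et al. (1955), and to Cosslett (1983) for binary choice. Groeneboom and Wellner (1992) and Huang and Wellner (1995) show that its mean is root-$n$ normal and efficient when the support is bounded and the design density is bounded below. Those conditions exclude irregular identification. Mallick, Sarkar and Kuchibhotla (2023) and Kieffer and Rohde (2025) obtain nonstandard limits for the isotonic fit itself. We know of no limit theory for its mean in the irregular case.

For inverse weighting, Khan and Tamer (2010) show that the efficiency bound can be infinite and compute rates for trimmed estimators in particular designs. Tan and Zhang (2018) give tail restrictions that restore the root-$n$ rate. Lewbel and Schennach (2007) replace the density estimate by spacings. Ma and Wang (2020) and Heiler and Kazak (2021) treat the non-normal limits of inverse probability weighting.

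Our proofs use three known ideas. The first is to work with the inverse of the isotonic estimator (Groeneboom, 1985), whose values here are maximum score estimators (Manski, 1985). The second is that a cumulative sum lies close to its convex minorant (Kiefer and Wolfowitz, 1976). The third is that Poisson processes govern monotone estimators at a boundary (Balabdaoui et al., 2011). The new step is a linearization of the mean whose error is controlled all the way into the tails.

## 2. Main result

Let $F(z)=P(Y=1\mid Z=z)$. This is the distribution function of $U-\alpha$, so
$$\alpha=\alpha(F)=-\int_0^1F^{-1}(p)\,dp .$$
For $p\ge1/2$, let $\hat Q(p)$ be the smallest minimizer over $z\in[-\infty,\infty)$ of
$$\sum_{j=1}^n(Y_j-p)\,\mathbb I\{Z_j\le z\},$$
replaced by $\min_jZ_j$ if it equals $-\infty$. For $p<1/2$, let $\hat Q(p)=-\hat Q^*(1-p)$, where $\hat Q^*$ is computed in the same way from the reflected data $(1-Y_j,-Z_j)$. The estimator is
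$$\hat\alpha=-\int_0^1\hat Q(p)\,dp .$$
It is minus the mean of the isotonic maximum likelihood estimator of $F$, with a convention for placing mass between consecutive observations. It can be computed by pooling adjacent violators.

Write $f$ for the density of $F$, $h$ for the density of $Z$, and $a=f/\{F(1-F)\}$ for the derivative of the log odds.

**Assumption.**

- **(i):** *$\{Y_j,Z_j\}_{j=1}^n$ is a random sample from (2).*
- **(ii):** *$f$ and $h$ are positive and continuously differentiable on $\mathbb R$.*
- **(iii):** *$(1/a)'(z)\to0$ as $|z|\to\infty$.*
- **(iv):** *The limits $\kappa_\pm=\lim_{z\to\pm\infty}\mp h'(z)/\{a(z)h(z)\}$ exist in $[0,\infty]$.*

Assumption (iii) is a von Mises condition. It holds for logistic and normal errors and excludes polynomial error tails. Assumption (iv) compares the two laws: $\kappa_+$ is large when the right tail of the regressor is thin relative to that of the error. The two sides may differ.

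Let $z_n^+$ be the largest solution of $nh(1-F)=a$, and $z_n^-$ the smallest solution of $nhF=a$. Roughly, these locate the last observation with $Y=0$ and the first with $Y=1$. With $m$ the median of $F$, define
$$(\sigma_n^+)^2=\frac1n\int_m^{z_n^+}\frac{F(1-F)}h,\qquad(\sigma_n^-)^2=\frac1n\int_{z_n^-}^m\frac{F(1-F)}h,$$
$$B_n^+=\int_{z_n^+}^\infty(1-F),\qquad B_n^-=\int_{-\infty}^{z_n^-}F,$$
and set
$$\sigma_n^2=(\sigma_n^+)^2+(\sigma_n^-)^2,\qquad r_n=\sigma_n+B_n^++B_n^- .$$

Let $\mathcal F_\epsilon$ be the set of distribution functions $\tilde F$ whose density is continuous and satisfies $|\tilde f/f-1|\le\epsilon$. For an estimator $\tilde\alpha$, put
$$\mathcal R_{n,\epsilon}(\tilde\alpha,x)=\sup_{\tilde F\in\mathcal F_\epsilon}P_{\tilde F}\{|\tilde\alpha-\alpha(\tilde F)|>x\}.$$
The design density $h$ is held fixed, and competing estimators may use it.

**Theorem 1.** *Under Assumptions (i)-(iv), for each $\epsilon\in(0,1/2]$ there is $c>0$ such that*
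$$\lim_{K\to\infty}\limsup_{n\to\infty}\mathcal R_{n,\epsilon}(\hat\alpha,Kr_n)=0,\qquad\liminf_{n\to\infty}\inf_{\tilde\alpha}\mathcal R_{n,\epsilon}(\tilde\alpha,cr_n)\ge\frac14 .$$

Thus $r_n$ is the local minimax error, and $\hat\alpha$ attains it without knowledge of either tail. Up to a factor $n^{o(1)}$, it equals $n^{-1/(1+\bar\kappa)}$, where $\bar\kappa=\max\{1,\kappa_+,\kappa_-\}$.

To describe the limit, let $L_\kappa$ be standard normal for $\kappa\le1$, and let $L_\infty=-1$. For $1<\kappa<\infty$, let $x_1>x_2>\cdots$ be the points of a Poisson process on $\mathbb R$ with intensity $e^{-(1+\kappa)x}$. Let $\xi(t)$ be the point $x_j$ that minimizes $j-\kappa^{-1}e^{-t-\kappa x_j}$, and define
$$L_\kappa=\operatorname*{plim}_{M\to\infty}\int_{-M}^\infty\{\xi(t)-t\}e^{-t}\,dt. \tag{3}$$
Finally, let $\rho_n^\pm=\sigma_n^\pm$ if $\kappa_\pm\le1$, and $\rho_n^\pm=B_n^\pm$ otherwise.

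**Theorem 2.** *For $1<\kappa<\infty$, the limit (3) exists, has no atoms, and is not normal. Under Assumptions (i)-(iv),*
$$\hat\alpha-\alpha=\rho_n^-\Xi_n^--\rho_n^+\Xi_n^+,$$
*where $(\Xi_n^-,\Xi_n^+)$ converges in distribution to a pair of independent variables with the laws of $L_{\kappa_-}$ and $L_{\kappa_+}$.*

When $I=\int F(1-F)/h$ is finite, both indices are at most one and $\sqrt n(\hat\alpha-\alpha)\xrightarrow{d}N(0,I)$. This extends the classical result to unbounded support. When $I=\infty$, Theorem 1 rules out uniform root-$n$ estimation. Efficiency nevertheless persists as long as $\kappa_\pm\le1$.

**Theorem 3.** *Suppose Assumptions (i)-(iv) hold with $\kappa_\pm\le1$. Uniformly over $\tilde F\in\mathcal F_{1/2}$,*
$$\hat\alpha-\alpha(\tilde F)=\frac1n\sum_{j=1}^n\frac{Y_j-\tilde F(Z_j)}{h(Z_j)}\,\mathbb I\{z_n^-<Z_j<z_n^+\}+o_p(\sigma_n). \tag{4}$$
*With $\Phi$ the standard normal distribution function, for every $x>0$ and $\epsilon_0\in(0,1/2]$,*
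$$\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\mathcal R_{n,\epsilon}(\hat\alpha,x\sigma_n)\le2\Phi(-x)\le\liminf_{n\to\infty}\inf_{\tilde\alpha}\mathcal R_{n,\epsilon_0}(\tilde\alpha,x\sigma_n).$$

By (4), $\hat\alpha$ behaves like an inverse weighting estimator that has been given the density and the ideal trimming points, and its bias is negligible.

Theorem 2 also permits inference by self-normalization, as in Romano and Wolf (1999). Fix $J\ge2$. Split the sample into $J$ batches of size $\lfloor n/J\rfloor$, and let $\bar\alpha_n$ and $S_n$ be the mean and standard deviation of the batch estimates. Repeat this within each of $\lfloor n/b\rfloor$ disjoint subsamples of size $b=\lfloor\sqrt n\rfloor$. Let $K_b$ be the empirical distribution function of the resulting ratios $(\bar\alpha_{b,i}-\hat\alpha)/S_{b,i}$.

**Corollary 1.** *Suppose Assumptions (i)-(iv) hold with $\kappa_\pm<\infty$. If $\kappa_+=\kappa_->1$, suppose also that $B_n^+/B_n^-$ has a limit in $[0,\infty]$. Then, for $0<\tau<1$, the interval*
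$$\big[\bar\alpha_n-S_nK_b^{-1}(1-\tau/2),\ \bar\alpha_n-S_nK_b^{-1}(\tau/2)\big]$$
*has coverage tending to $1-\tau$ and length $O_p(r_n)$.*

We do not provide an interval when an index is infinite, and we do not claim an optimal constant when an index exceeds one.

## 3. Standard designs

Table 1 evaluates the theorems in the three designs of DOT and in the probit model. Distributions are standard unless a variance is shown.

**Table 1: Behaviour of $\hat\alpha$**

| $U$ | $Z$ | $\kappa_\pm$ | Limit | Scale |
|---|---|---|---|---|
| Logistic | Cauchy | $0$ | normal | $n\sigma_n^2\to\pi(1+\alpha^2+\pi^2/3)$ |
| Logistic | Logistic | $1$ | normal | $n\sigma_n^2\sim\cosh(\alpha)\log n$ |
| Logistic | Normal | $\infty$ | constant | $r_n\asymp e^{-\sqrt{2\log n}}$ |
| Normal | $N(0,1/\kappa)$, $\kappa<1$ | $\kappa$ | normal | $n\sigma_n^2\to I<\infty$ |
| Normal | Normal, with $\alpha=0$ | $1$ | normal | $n\sigma_n^2\sim\log\log n$ |
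| Normal | Normal, with $\alpha\ne0$ | $1$ | normal | $n\sigma_n^2\sim e^{\lvert\alpha\rvert\sqrt{\log n}}/(\lvert\alpha\rvert\sqrt{\log n})$ |
| Normal | $N(0,1/\kappa)$, $\kappa>1$ | $\kappa$ | Poisson functional | see (5) |

In each design the left tail is obtained from the right by replacing $\alpha$ with $-\alpha$.

For logistic errors, $a=1$ and $1-F(z)\sim e^{-z-\alpha}$. The first row is a direct integral. In the second, $z_n^+\sim\frac12\log n$ and $F(1-F)/h\to e^{-\alpha}$. In the third, $z_n^+=\sqrt{2\log n}-1+o(1)$, so $B_n^+\sim e^{1-\alpha-\sqrt{2\log n}}$ and
$$e^{\sqrt{2\log n}}(\hat\alpha-\alpha)\xrightarrow{p}-2e\sinh\alpha .$$
The two tails cancel at $\alpha=0$, which is the value used in the simulations of DOT.

For normal errors, Mills' ratio gives $a(z)\sim|z|$ and Assumption (iii). With $Z\sim N(0,1/\kappa)$, the point $z=z_n^+$ solves
$$\tfrac\kappa2z^2+\tfrac12(z+\alpha)^2+2\log z=\log n+\text{const}+o(1).$$
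Hence
$$\Big(z+\frac\alpha{1+\kappa}\Big)^2=\frac{2(\log n-\log\log n)}{1+\kappa}+\text{const}+o(1).$$
Since $B_n^+\sim f(z)/z^2$, for $\kappa>1$ we obtain
$$r_n\asymp n^{-\frac1{1+\kappa}}(\log n)^{-\frac\kappa{1+\kappa}}\exp\left\{\frac{\sqrt2\,\kappa\,|\alpha|}{(1+\kappa)^{3/2}}\sqrt{\log n}\right\}. \tag{5}$$
For $\kappa=1$, we have $z_n^+=\sqrt{\log n}-\alpha/2+o(1)$ and $F(1-F)/h\sim e^{-\alpha z-\alpha^2/2}/z$ as $z\to\infty$. Integration gives the fifth and sixth rows.

In the first two rows, $\hat\alpha$ satisfies (1) with the exponents reported by DOT. In rows three, five and six, and in the last row when $\alpha\neq0$, the product $r_nn^{\beta_1}(\log n)^{\beta_2}$ tends to zero or infinity for every $(\beta_1,\beta_2)$. In those designs, each rate of the form (1) is either unattainable uniformly or suboptimal by an unbounded factor. Corollary 1 covers every row except the third.

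## Appendix A. Mathematical appendix

**A.1. Preliminaries.** Let $D^+=\int_{1/2}^1(\hat Q-F^{-1})\,dp$, and let $D^-$ be the same quantity for the reflected data. Then $\hat\alpha-\alpha=D^--D^+$. By symmetry it suffices to study $D^+$, and we write $\kappa=\kappa_+$.

We pass to the log-odds scale. Define
$$\Lambda(t)=\frac{e^t}{1+e^t},\qquad s=1-\Lambda,\qquad q=F^{-1}\circ\Lambda,\qquad X_j=q^{-1}(Z_j),\qquad t_n=q^{-1}(z_n^+).$$
Then $P(Y_j=1\mid X_j)=\Lambda(X_j)$ and $q'=1/a(q)$. Put
$$w=\frac1{h(q)},\qquad g=\frac{q'}w,\qquad k=ngs,\qquad v=\frac{q's}{\sqrt k}.$$
Here $g$ is the density of $X_j$, and $k$ is the intensity of observations with $Y_j=0$. We have
$$k(t_n)=1,\qquad\frac wn=\frac v{\sqrt k},\qquad B_n^+=\int_{t_n}^\infty q's,\qquad(\sigma_n^+)^2=\int_0^{t_n}v^2\Lambda .$$

Assumptions (iii) and (iv) give, as $t\to\infty$,
$$\frac{q''}{q'}\to0,\qquad\frac{w'}w\to\kappa,\qquad\frac{k'}k\to-(1+\kappa),\qquad\frac{v'}v\to\frac{\kappa-1}2. \tag{6}$$
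These ratios do not depend on $n$. It follows that $t_n\to\infty$, that $t_n/\log n\to1/(1+\kappa)$, and that
$$B_n^+\sim q'(t_n)s(t_n)=v(t_n)=n^{-1/(1+\kappa)+o(1)}.$$
Integrating $v^2$ backwards from $t_n$ gives
$$\begin{aligned}&B_n^+=o(\sigma_n^+)\ \text{ and }\ \sigma_n^+=n^{-1/2+o(1)}&&\text{if }\kappa\le1,\\&(\sigma_n^+/B_n^+)^2\to1/(\kappa-1)&&\text{if }\kappa>1.\end{aligned} \tag{7}$$

The two lemmas below use only the following consequences of (6), valid for $u,t\ge-1$:
$$q'(u)\le Ce^{|u-t|/4}q'(t),\qquad k(u)\ge ce^{(t-u)/2}k(t)\ \text{ for }u\le t,\qquad k(t_n)\asymp1. \tag{8}$$
If $\kappa<\infty$, also $|w'/w|\le C$. In that case $w,g,k,v$ vary by bounded factors on unit intervals, and so $v\le C\sigma_n^+$ on $[0,t_n]$. If $\kappa=\infty$, the factor $e^{(t-u)/2}$ in (8) may be replaced by $e^{6(t-u)}$.

Now replace $F$ by $\tilde F\in\mathcal F_{1/2}$, keeping $z_n^+$ fixed. At each $z$, the log odds change by at most $\log3$. The quantities $q',s,g,k,v$ and $w'/w$ change by bounded factors, as do $\sigma_n^+$ and $B_n^+$. Therefore (8) and the statements following it hold with constants uniform over $\mathcal F_{1/2}$, and so do both lemmas.

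For $t\ge0$, let $\hat x(t)$ be the smallest minimizer of
$$H_t(u)=\frac1n\sum_j\{Y_j-\Lambda(t)\}\,\mathbb I\{X_j\le u\}.$$
The function $\hat x$ is nondecreasing. When finite, $\hat x(t)$ is an observation with $Y_j=0$, and $\hat Q(\Lambda(t))=q(\hat x(t))$. Define
$$D(t_1,t_2)=\int_{t_1}^{t_2}\{q(\hat x(t))-q(t)\}\Lambda'(t)\,dt,$$
$$\ell(T)=\frac1n\sum_jw(X_j)\{Y_j-\Lambda(X_j)\}\,\mathbb I\{0<X_j\le T\}.$$
Then $D^+=D(0,\infty)$ whenever $\hat x(0)>-\infty$. Also $\ell(T)$ has mean zero and variance $\int_0^Tv^2\Lambda$.

**Lemma 1.** *For $t\ge0$ and $0<d\le1$,*
$$P\{|\hat x(t)-t|>d\}\le2\exp\Big\{-\frac{d^3}{1600}\inf_{|u-t|\le d}k(u)\Big\}.$$

*Proof.* Put $\eta_j=1-Y_j$. Since $s'/s\le-1/4$ on $[-1,\infty)$, we have $s(u+d/2)\le(1-d/10)s(u)$ there.

If $\hat x(t)>t+d$, then $\sum_j\{\eta_j-s(t)\}\mathbb I\{t+d/2<X_j\le u\}\ge0$ for some $u>t+d$. Take $\lambda=d/40$ and use $e^x\le1+x+x^2$ for $|x|\le1$. For $X_j>t+d/2$,
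$$E[e^{\lambda\{\eta_j-s(t)\}}\mid X_j]\le1-\frac{\lambda d}{10}s(t)+2\lambda^2s(t)\le1-\frac{d^2s(X_j)}{800}.$$
Given the $X_j$, the exponentials of the partial sums, taken in increasing order of $X_j$, thus form a supermartingale. Apply the maximal inequality from the last observation in $(t+d/2,t+d]$ onwards, and average over the $X_j$. This gives
$$P\{\hat x(t)>t+d\}\le\exp\Big\{-\frac{d^2}{800}\int_{t+d/2}^{t+d}k\Big\}.$$

For the event $\hat x(t)<t-d$, sum $s(t)-\eta_j$ leftwards from $t-d/2$. There $s(t)\le(1-d/10)s(X_j)$, so the conditional moment generating function is again at most $1-d^2s(X_j)/800$. The same argument applies. ∎

**Lemma 2.** *Let $M\ge1$, $T=t_n-M$, and $\Omega_M=\{|\hat x(t)-t|\le1\text{ for all }t\in[0,T]\}$. The following hold for large $n$, with $c,C$ independent of $M$.*

*(a) $P(\Omega_M^c)\le C\exp(-ce^{M/2})$.*

*(b) If $\kappa<\infty$, then $E[|D(0,T)+\ell(T)|;\Omega_M]\le C\sigma_n^+e^{-M/12}$.*

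*(c) If $\kappa=\infty$, then $E[|D(0,T)|;\Omega_M]\le CB_n^+e^{-3M/4}$.*

*(d) For fixed $M$, $D(T,\infty)=O_p(B_n^+)$ on $\Omega_M$.*

*Proof.* (a) Apply Lemma 1 with $d=1/2$ at $t=0$ and at the nonnegative points among $T,T-\frac12,T-1,\dots$. By (8), the infimum in Lemma 1 is at least $ce^{(t_n-t)/2}$. Sum the bounds and use the monotonicity of $\hat x$.

(b) Let $G_n$ and $G$ be the empirical and true distribution functions of $X_j$. Set
$$R_1(t)=H_t(t)-H_t(\hat x(t)),\qquad R_2(t)=q(\hat x(t))-q(t)-w(t)\{G_n(\hat x(t))-G_n(t)\}.$$
The minimum of $H_t$ is piecewise linear in $\Lambda(t)$, with slope $-G_n(\hat x(t))$. The function $t\mapsto H_t(t)$ has derivative $-G_n(t)\Lambda'(t)$ between observations, and jumps by $\{Y_j-\Lambda(X_j)\}/n$ at $X_j$. Hence
$$\int_{(0,T]}w\,dR_1=\int_0^Tw(t)\{G_n(\hat x(t))-G_n(t)\}\Lambda'(t)\,dt+\ell(T).$$
Integration by parts yields the identity
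$$D(0,T)+\ell(T)=\big[wR_1\big]_0^T-\int_0^TR_1w'\,dt+\int_0^TR_2\Lambda'\,dt. \tag{9}$$

Fix $t\in[0,T]$, and evaluate $k,g,s,w,q',v$ at $t$. For $d\le1$ and a function $\phi$ of $(X,Y)$, symmetrization and Doob's inequality give
$$E\sup_{|u-t|\le d}\big|(P_n-P)\,\phi\,(\mathbb I\{X\le u\}-\mathbb I\{X\le t\})\big|^2\le\frac CnE[\phi^2\,\mathbb I\{|X-t|\le d\}], \tag{10}$$
where $P_n$ is the empirical measure. The right side is at most $Ckd/n^2$ for $\phi=Y-\Lambda(t)$, and at most $Cgd/n$ for $\phi=1$.

Since $E[H_t(u)]$ is minimized at $u=t$, the supremum in (10) with $\phi=Y-\Lambda(t)$ bounds $R_1(t)$ when $|\hat x(t)-t|\le d$. Split $\Omega_M$ according to the first $i\ge0$ for which $|\hat x(t)-t|\le d_i=\min\{2^ik^{-1/3},1\}$. By Lemma 1, the $i$th piece has probability at most $C\exp(-c8^i)$. Applying Cauchy–Schwarz on each piece and summing,
$$E[R_1(t);\Omega_M]\le Ck^{1/3}/n,$$
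$$E\big[|(G_n-G)(\hat x(t))-(G_n-G)(t)|;\Omega_M\big]\le C(g/n)^{1/2}k^{-1/6}.$$

For $|u-t|\le1$,
$$|q(u)-q(t)-w(t)\{G(u)-G(t)\}|=\Big|\int_t^uq'(y)\Big\{1-\frac{w(t)}{w(y)}\Big\}dy\Big|\le Cq'(t)(u-t)^2.$$
Lemma 1 gives $E[(\hat x(t)-t)^2;\Omega_M]\le Ck^{-2/3}$. Also $w(g/n)^{1/2}=q'(s/k)^{1/2}\le q'k^{-1/2}$. Therefore $E[|R_2(t)|;\Omega_M]\le Cq'k^{-2/3}$.

Combining these bounds with $|w'|\le Cw$ and (8),
$$E\big[(w+|w'|)R_1+|R_2|\Lambda';\Omega_M\big]\le Cq'sk^{-2/3}=Cvk^{-1/6}\le C\sigma_n^+e^{-(t_n-t)/12}.$$
Substitution into (9) proves (b).

(c) Lemma 1 and the strengthened form of (8) give $E[|\hat x(t)-t|;\Omega_M]\le Ce^{-2(t_n-t)}$ for $t\in[0,T]$. On $\Omega_M$ we have $|q(\hat x(t))-q(t)|\le Cq'(t)|\hat x(t)-t|$. Moreover $q'(t)s(t)\le CB_n^+e^{5(t_n-t)/4}$. Integrate over $[0,T]$.

(d) Let $X^*$ be the largest $X_j$ with $Y_j=0$. For $y\ge0$,
$$P(X^*>t_n+y)\le\int_{t_n+y}^\infty k\le Ce^{-y/2}. \tag{11}$$
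On $\Omega_M$, we have $T-1\le\hat x(t)\le X^*$ for all $t\ge T$. If also $X^*\le t_n+y$, then (8) gives
$$|q(\hat x(t))-q(t)|\le C_{M,y}\,q'(t_n)e^{|t-t_n|/4}\qquad(t\ge T). \tag{12}$$
Integrating against $\Lambda'$ gives $|D(T,\infty)|\le C_{M,y}B_n^+$. ∎

**A.2. Proof of Theorem 1.** Take $M$ large in Lemma 2 and use $E[\ell(T)^2]\le C(\sigma_n^+)^2$. This gives $D^+=O_p(\sigma_n^++B_n^+)$ uniformly over $\mathcal F_{1/2}$. Together with its mirror image, this proves the upper bound.

For the lower bound, consider the alternatives
$$F_\psi(q(x))=\Lambda(x+\psi(x)),$$
where $\psi$ is continuously differentiable. If $\sup|\psi|+\sup|\psi'|$ is small enough, then $F_\psi\in\mathcal F_\epsilon$. For $\psi$ of one sign,
$$\alpha(F_\psi)-\alpha(F)=\int(F_\psi-F)\,dz=\{1+O(\sup|\psi|)\}\int\psi\Lambda'q'. \tag{13}$$
The Kullback–Leibler divergence between the laws of the samples is at most $Cn\int\psi^2\Lambda'g$.

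Let $\chi$ be smooth and nondecreasing, equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. Take $\psi(x)=\delta\chi(x-t_n)$. The divergence is at most $C\delta^2\int_{t_n}^\infty k\le C'\delta^2$, while (13) is at least $c\delta B_n^+$. For small fixed $\delta$, Pinsker's inequality bounds the total variation distance by $1/2$. Every estimator therefore errs by more than $c\delta B_n^+/3$, with probability at least $1/4$, under one of the two laws. The same holds with $B_n^-$.

If either index exceeds one, (7) shows that $r_n\asymp\max\{B_n^+,B_n^-\}$, and the proof is complete. Otherwise $r_n\sim\sigma_n$, and the claim follows from the lower bound in Theorem 3, which is proved independently in A.4. ∎

**A.3. Proof of Theorem 2.** Set $\Xi_n^\pm=D^\pm/\rho_n^\pm$.

*The case $\kappa\le1$.* For fixed $M$, both $D(T,\infty)$ on $\Omega_M$ and $\ell(t_n)-\ell(T)$ are $O_p(B_n^+)$. By (7), they are $o_p(\sigma_n^+)$. Letting $n\to\infty$ and then $M\to\infty$ in Lemma 2 gives
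$$D^+=-\ell(t_n)+o_p(\sigma_n^+). \tag{14}$$
On $[0,T]$ we have $w/n=v/\sqrt k\le C\sigma_n^+e^{-M/4}$, and on $[T,t_n]$ we have $w/n\le C_MB_n^+$. Hence
$$\sup_{[0,t_n]}w/n=o(\sigma_n^+). \tag{15}$$
Lindeberg's theorem now gives $\Xi_n^+\xrightarrow{d}N(0,1)$. Both (14) and (15) hold uniformly over $\mathcal F_{1/2}$.

*The case $\kappa=\infty$.* For each $y>0$, (6) gives $k(t_n-y)\to\infty$ and $\int_{t_n+y}^\infty k\to0$. Lemma 1, (11) and monotonicity then imply
$$\hat x(t_n+t)-t_n\xrightarrow{p}\min\{t,0\}$$
uniformly in $t\ge-M$. Also $\{q(t_n+x)-q(t_n)\}/q'(t_n)\to x$ locally uniformly, and $\Lambda'(t_n+t)/s(t_n)\to e^{-t}$. Dominated convergence, justified by (12), yields
$$D(T,\infty)/B_n^+\xrightarrow{p}-\int_0^\infty te^{-t}\,dt=-1.$$
Lemma 2(a) and (c) dispose of $D(0,T)$.

*The case $1<\kappa<\infty$.* The points $\{X_j-t_n:Y_j=0\}$ have intensity $k(t_n+x)\to e^{-(1+\kappa)x}$. With (11), this shows that they converge in distribution to the Poisson process $(x_j)$ on every half-line $[-K,\infty)$. Further,
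$$s(t_n)\,\#\{i:X_i>t_n+x\}\xrightarrow{p}e^{-\kappa x}/\kappa$$
uniformly on such half-lines. Indeed, the mean converges by (6), the variance is $O(s(t_n))$, and both sides are monotone in $x$.

Let $x_{j,n}$ be the $j$th largest of these points. Up to a term not depending on $j$, the criterion $nH_{t_n+t}(t_n+x_{j,n})$ equals
$$j-s(t_n+t)\,\#\{i:X_i>t_n+x_{j,n}\}.$$
Under a Skorokhod representation, this converges to $j-e^{-t}u_j$, where $u_j=e^{-\kappa x_j}/\kappa$. Almost surely $u_j=O(j^{\kappa/(1+\kappa)})$. The limiting criterion therefore has a minimizer, which is unique for all but countably many $t$.

Restrict the minimization to points in $[-K,\infty)$. The restricted minimizers converge for almost every $t$. With probability tending to one as $K\to\infty$, the restriction changes no minimizer with $t\ge-M$. For the sample this follows from Lemma 2(a), and for the limit from monotonicity of $\xi$. Dominated convergence gives, jointly for finitely many $M$,
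$$D(t_n-M,\infty)/B_n^+\xrightarrow{d}L^M:=\int_{-M}^\infty\{\xi(t)-t\}e^{-t}\,dt .$$

By (6), $\ell(t_n-M)$ has standard deviation at most $Ce^{-cM}B_n^+$. Lemma 2(a), (b) and (7) then show that, for every $\delta>0$,
$$\lim_{M\to\infty}\limsup_{n\to\infty}P\{|D(0,t_n-M)|>\delta B_n^+\}=0.$$
Consequently $L^M$ is Cauchy in probability, so (3) exists, and $\Xi_n^+\xrightarrow{d}L_\kappa$.

*Independence.* In each nondegenerate case, the limit is determined by a sum $\sum_j\phi_n^\pm(X_j,Y_j)$. This is either the normalized linear term or a test function summed over the rescaled points. For large $n$, the functions $\phi_n^+$ and $\phi_n^-$ have disjoint supports. The joint characteristic function is thus $(1+c_n^++c_n^-)^n$, where $c_n^\pm=E[e^{\mathrm i\phi_n^\pm}-1]$. Each $nc_n^\pm$ converges, so the limit factorizes.

*The law of $L_\kappa$.* Condition on $x_2,x_3,\dots$. Then $x_1-x_2$ is exponential with rate $1+\kappa$. Let $\xi'$ and $L'$ be defined like $\xi$ and $L_\kappa$, but with the minimization restricted to $j\ge2$. Write $y=e^{-t}$ and regard $\xi,\xi'$ as functions of $y$. The first point is the minimizer exactly up to
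$$y_1=\min_{j\ge2}\frac{j-1}{u_j-u_1}.$$
Hence
$$L_\kappa=L'+\int_0^{y_1}\{x_1-\xi'(y)\}\,dy. \tag{16}$$

Consider the values of $x_1$ for which the minimum defining $y_1$ is attained at a given $j$. Between any two of the corresponding values of $y_1$, we have $\xi'=x_j$. On this set, (16) is therefore a constant plus
$$y_1(x_1-x_j)=\frac{j-1}\kappa\cdot\frac{\log u_j-\log u_1}{u_j-u_1},$$
which is strictly monotone in $u_1$. So (16) takes any given value for at most countably many $x_1$, and $L_\kappa$ has no atoms.

Finally, $\xi'\le x_2$ and $y_1\ge y_0:=\min_{j\ge2}(j-1)/u_j>0$. Thus $L_\kappa\ge L'+y_0(x_1-x_2)$, where $L'$ and $y_0$ are functions of $x_2,x_3,\dots$. The right tail of $L_\kappa$ is then bounded below by an exponential tail, so $L_\kappa$ is not normal. ∎

**A.4. Proof of Theorem 3.** Combining (14) with its mirror image gives (4). Under $\tilde F\in\mathcal F_\epsilon$, the variance of the sum in (4) lies between $(1-\epsilon)^2\sigma_n^2$ and $(1+\epsilon)^2\sigma_n^2$. By (15), its summands are uniformly $o(\sigma_n)$. The Berry–Esseen theorem gives the upper bound.

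For the lower bound, put $t_n^\pm=q^{-1}(z_n^\pm)$ and
$$\psi_n(x)=\chi(t_n^+-x)\,\chi(x-t_n^-)\,\frac{w(x)}{n\sigma_n}.$$
By (15) and $|w'/w|\le C$, we have $\sup|\psi_n|+\sup|\psi_n'|\to0$. So $F_{u\psi_n}\in\mathcal F_{\epsilon_0}$ eventually, for each $u\in\mathbb R$. The two cutoffs remove only $O((B_n^+)^2+(B_n^-)^2)=o(\sigma_n^2)$ from the integral defining $\sigma_n^2$. Hence
$$n\int\psi_n^2\Lambda'g\to1,\qquad\int\psi_n\Lambda'q'\sim\sigma_n .$$
By (13), $\{\alpha(F_{u\psi_n})-\alpha(F)\}/\sigma_n\to u$.

A second-order expansion of the logistic likelihood gives the log likelihood ratio of $F_{u\psi_n}$ to $F$ as
$$u\sum_j\psi_n(X_j)\{Y_j-\Lambda(X_j)\}-\frac{u^2}2\{1+o(1)\}\sum_j\psi_n^2(X_j)\Lambda'(X_j).$$
Since $\sup|\psi_n|\to0$, the first sum converges to $N(0,1)$ and the second converges in probability to one. The submodel is thus locally asymptotically normal with unit information.

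In such a submodel, the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that every estimator sequence satisfies
$$\sup_{\mathcal U\subset\mathbb R\text{ finite}}\ \liminf_{n\to\infty}\ \max_{u\in\mathcal U}P_{F_{u\psi_n}}\{|\tilde\alpha-\alpha(F_{u\psi_n})|>x\sigma_n\}\ge2\Phi(-x).$$
This proves the claim. ∎

**A.5. Proof of Corollary 1.** By Theorem 2 and (7), $(\hat\alpha-\alpha)/r_n$ converges to an atomless law. The batches are independent, so $(\bar\alpha_n-\alpha)/S_n$ converges to the mean of $J$ independent copies of that law divided by their standard deviation. This ratio is atomless, because a nonzero polynomial in independent atomless variables vanishes with probability zero.

By the law of large numbers, the empirical distribution function of $(\bar\alpha_{b,i}-\alpha)/S_{b,i}$ converges uniformly in probability to the same limit. Since $r_n=n^{-1/(1+\bar\kappa)+o(1)}$ with $\bar\kappa<\infty$, we have $r_n/r_{\lfloor b/J\rfloor}\to0$. Replacing $\alpha$ by $\hat\alpha$ therefore changes all but a vanishing fraction of the ratios by $o_p(1)$. The coverage statement follows.

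The quantiles of $K_b$ are $O_p(1)$, and $S_n=O_p(r_{\lfloor n/J\rfloor})$. By (6), $t_n-t_{\lfloor n/J\rfloor}=O(1)$, so $r_{\lfloor n/J\rfloor}=O(r_n)$. This gives the length. ∎
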